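\documentclass[11pt]{article}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathfrak G}
\newcommand{\FF}{\mathfrak F}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\RR}{\mathcal R}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\begin{document}
\title{Well-posedness and the perturbation index of nonlinear DAEs.\\
\Large Why the rank conditions are necessary,\\ and where half a derivative is lost.}
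\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the well-posed smooth, fully implicit, nonlinear
differential-algebraic equations and determine their perturbation index. Without
assuming any rank or solvability property, we show that a priori bounds for the
derivatives of the unknown force the rank conditions of the derivative array, and
with them existence, uniqueness and smooth dependence on perturbations. The
governing index $\mu$ is the largest index of the neighboring regular points, also
at harmless critical points. Measured in H\"older norms, and under a mild condition
on the dependence on $x'$, the perturbation index near a solution is $\mu$,
$\mu+\frac12$ or $\mu+1$. We give an exact criterion for each value, and all three
occur for every $\mu$. On regularity regions of equations with properly involved
derivative the value is always $\mu$, as expected by Est\'evez Schwarz, Lamour and
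M\"arz.
\end{abstract}
\textbf{Keywords:} Differential-Algebraic Equation, Higher Index, Well-Posedness,
Perturbation Index, Regularity Region, Harmless Critical Points
\medskip\\
\textbf{AMS Subject Classification:} 34A09, 34A12, 34A34, 34D10

\section{Introduction}

\begin{flushright}
\textsc{Rank conditions are usually assumed.\\ They can also be deduced.}
\end{flushright}

In 1990 Gear \cite{Gear90} stated that the perturbation index of a
differential-algebraic equation (DAE), introduced in \cite{HLR}, equals the
differentiation index or exceeds it by one. Five years later Campbell and Gear
\cite{CG} showed that the two numbers can be far apart. They recovered bounds of
this kind for new \emph{maximum} and \emph{uniform} indices, at the price of rank
and solvability hypotheses; see also \cite{HS}. This leaves two questions. Are such
hypotheses dictated by the problem itself? And which value does the perturbation
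index actually take?
\medskip

We answer both for general nonlinear DAEs
\begin{align}\label{DAE}
 f(t,x(t),x'(t))=0,\qquad f:\G\times\R^m\to\R^m,\quad
 \G\subseteq\R\times\R^m\text{ open}.
\end{align}
Our starting point is the work of Est\'evez Schwarz, Lamour and M\"arz \cite{ELM}.
For linear DAEs they identify thirteen notions of regularity with each other, and
they separate regular DAEs from almost regular ones, which may have harmless
critical points. For nonlinear DAEs they single out the dependence on perturbations
as the most significant unresolved matter. They expect that on a regularity region
the perturbation index agrees with the other indices \cite[Section 9.4]{ELM}.

Our results, collected in Theorem \ref{t.main}, are of two types.
\begin{itemize}
\item \emph{Necessity.} Suppose only that, near a solution, each derivative of $x$
is bounded once sufficiently many derivatives of the defect are small. Then all
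nearby linearizations are almost regular, the derivative array has constant rank at
the decisive level, and all slightly perturbed equations are uniquely solvable. The
converse holds as well.
\item \emph{The exact index.} A well-posed DAE of index $\mu$ has an inherent
ordinary differential equation (ODE). Unlike in the linear case, the $\mu$-th
derivative of the defect cannot always be removed from it. The way in which it
enters decides the perturbation index, see Table \ref{tab}. The expectation of
\cite{ELM} is true for properly involved derivatives, the setting in which
regularity regions are defined there. For quasilinear DAEs in standard form it
fails at every index.
\end{itemize}

\begin{table}[ht]\centering
\begin{tabular}{|c|l|c|c|}\hline
case & $\delta^{(\mu)}$ enters the inherent ODE & H\"older index & integer index\\\hline
(I) & affinely, with commuting vector fields & $\mu$ & $\mu$\\
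(II) & affinely, with noncommuting vector fields & $\mu+1/2$ & $\mu+1$\\
(III) & not affinely & $\mu+1$ & $\mu+1$\\\hline
\end{tabular}
\caption{The perturbation index near a solution, see Theorem \ref{t.three}.}\label{tab}
\end{table}

For linear DAEs, Campbell \cite{C87} proved that solvability is equivalent to rank
conditions. There the existence of solutions is a hypothesis, whereas here it is a
conclusion. For nonlinear DAEs the \emph{sufficiency} of rank conditions is
classical \cite{CGr,CG,KM}, and Proposition \ref{p.dec} is a variant of these
results. Regularity regions and their description by linearizations come from
\cite{LMT}. Involutivity conditions appear in the normal form theory of \cite{CR}.
In Section \ref{s.pert} we borrow three tools from the theory of driven ODEs: the
removal of input derivatives for commuting vector fields \cite{Su,DR}, Lyons'
estimate for Young differential equations \cite{Ly}, and the generation of Lie
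brackets by fast oscillations \cite{KJ}.
\medskip

Sections \ref{s.arr} and \ref{s.dec} provide the terms and a decoupling. Section
\ref{s.nec} proves necessity, and Section \ref{s.pert} determines the perturbation
index. Examples follow in Section \ref{s.ex}, and Section \ref{s.main} assembles the
main theorem. Two auxiliary statements are placed in the appendix.

\section{Arrangements and linear prerequisites}\label{s.arr}

All functions are of class $\mathcal C^\infty$, and $|\cdot|$ is the maximum norm.
We write $f=f(t,x,x^1)$, $E=f_{x^1}$, $F=f_x$, and assume that $E$ is singular
everywhere. A \emph{reference function} is a function $x$ on a compact interval with
graph in $\G$. Its \emph{defect} is $\delta_x=f(\cdot,x,x')$, and the
\emph{linearization} along $x$ is $P_x=E\partial+F$, with $\partial=d/dt$ and
coefficients evaluated along $x$. We fix a reference function $x_*$ on $\I=[a,b]$.
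Subtracting $\delta_{x_*}(t)$ from $f$ changes no linearization, so we assume
$\delta_{x_*}=0$.

A \emph{jet} is a point $(t,z)$ with $z=(z^0,z^1,\dots)$, $z^i\in\R^m$,
$(t,z^0)\in\G$. We put $z_{[k]}=(z^0,\dots,z^k)$ and
$x_{[k]}=(x,x',\dots,x^{(k)})$. With the total derivative
$D=\partial_t+\sum z^{i+1}\partial_{z^i}$, the derivative array and its Jacobians are
\begin{align*}
 \FF_{[k]}=(f,Df,\dots,D^kf),\qquad
 \A_{[k]}=\frac{\partial\FF_{[k]}}{\partial(z^0,\dots,z^{k+1})},\qquad
 \E_{[k]}=\frac{\partial\FF_{[k]}}{\partial(z^1,\dots,z^{k+1})}.
\end{align*}
Along $x$ one has $(P_xw)_{[k]}=\A_{[k]}w_{[k+1]}$. As in \cite{ELM} we use the subspaces
\[
 S_{[k]}=\{w^0:\ \A_{[k]}w=0\},\qquad S_{[-1]}=\R^m .
\]
The matrix $\E_{[k]}$ is \emph{$1$-full} if $\E_{[k]}(w^1,\dots,w^{k+1})=0$ implies
$w^1=0$.

A \emph{tube} of order $\kappa$ is a set
$\{(t,z):t\in\I,\ |z_{[\kappa]}-x_{*[\kappa]}(t)|<\varepsilon\}$. Tubes around other
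curves are defined in the same way. A function \emph{runs in} a tube if its jets lie
there, and \emph{near $x_*$} means running in a sufficiently small tube on all of
$\I$. Adding polynomials to $x_*$ shows:
\begin{description}
\item[(T)] Given a tube $\Omega$ and an order $l$, each jet of a sufficiently small
tube agrees up to order $l$ with a jet of a function running in $\Omega$ on $\I$.
\end{description}

A linear DAE $Ew'+Fw=q$ on a compact interval has \emph{differentiation index} $\mu$
if $\mu$ is the least $\nu$ for which $\E_{[\nu]}$ has constant rank and is
$1$-full. DAEs with a differentiation index are called \emph{almost regular}; they
are the solvable systems of \cite{C87}. We quote the following facts from
\cite[Sections 6 and 8]{ELM}, see also \cite{BCP,KM}. The last sentence is the main
result of \cite{ELM2}.

\begin{proposition}\label{p.lin}
Let a linear DAE have differentiation index $\mu\ge1$.
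\begin{description}
\item[(1)] All $\A_{[k]}$ have full row rank, so $\dim S_{[k]}=\rank\E_{[k]}-km$.
\item[(2)] Solutions of the homogeneous DAE extend to the whole interval and are
determined by their value at any point. These values form subspaces
$S_{can}\subseteq S_{[k]}$ of constant dimension $d$, and $\ker E\cap S_{can}=\{0\}$.
\item[(3)] One has $\mu\le m$, and $\mu$ is the least $\nu$ with
$S_{[\nu-1]}=S_{can}$ on the whole interval.
\item[(4)] The DAE is regular exactly if all $\E_{[k]}$ have constant rank. Its
characteristic values are then $r=\rank E$ and $\theta_k=\dim(\ker E\cap S_{[k]})$,
they are constant, and $\dim S_{[k]}=r-\sum_{0\le i<k}\theta_i$. A regular DAE is
equivalent to $w_1'+Aw_1=q_1$, $Nw_2'+w_2=q_2$ with a constant nilpotent $N$.
\end{description}
\end{proposition}

\section{Basic terms and the nonlinear decoupling}\label{s.dec}

\begin{definition}
The DAE \eqref{DAE} is \emph{almost regular along $x_*$} if the linearizations along
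all functions near $x_*$ are almost regular. It is \emph{almost regular on $\G$} if
all its linearizations are. The set $\G$ is a \emph{regularity region} if all
linearizations are regular with the same characteristic values.
\end{definition}

For a properly involved derivative the last notion is that of the tractability
framework, by \cite[Theorem 3.33]{LMT}.

Let the DAE be almost regular along $x_*$. All nearby linearizations have the same
$d$. Indeed, fix $\chi$ with $\chi=0$ near $a$ and $\chi=1$ near $b$. Then
$\chi x+(1-\chi)x_*$ is near $x_*$ if $x$ is, and its linearization coincides with
$P_{x_*}$ near $a$ and with $P_x$ near $b$. By (T) and Proposition \ref{p.lin} there
is thus a tube on which $\A_{[m]}$ has full row rank, $S_{can}:=S_{[m]}=S_{[m-1]}$
has dimension $d$, and $\ker E\cap S_{can}=\{0\}$.

\begin{definition}\label{d.mu}
The \emph{index near $x_*$} is the least $\mu\ge1$ such that $S_{[\mu-1]}=S_{can}$
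on some tube.
\end{definition}

By (T) and Proposition \ref{p.lin}(3), this is also the least $\nu$ for which
$\E_{[\nu]}$ has constant rank and is $1$-full on some tube. We choose
$\Pi:\I\to\R^{d\times m}$ such that $\Pi(t)$ is injective on $S_{can}$ along $x_*$,
and set $\Phi(t,z)=(t,\Pi z^0,\FF_{[\mu]})$.

\begin{proposition}\label{p.dec}
Let the DAE be almost regular along $x_*$. There are a tube $\T$ around
$(t,\Pi x_*,0)\in\I\times\R^d\times\R^{(\mu+1)m}$, a tube $\Omega$ with
$\Phi(\Omega)\subseteq\T$, and functions $U,X$ on $\T$ with the following properties.
\begin{description}
\item[(1)] If $x$ runs in $\Omega$ on a subinterval, then $u=\Pi x$ and
$\delta=\delta_x$ satisfy
\begin{align}\label{dec}
 u'=U(t,u,\delta_{[\mu]}),\qquad x=X(t,u,\delta_{[\mu-1]}).
\end{align}
\item[(2)] With $V=X_t+X_uU+\sum_{i<\mu}X_{\delta^i}\delta^{i+1}$ one has on $\T$
\begin{align}\label{id}
 \Pi X=u,\qquad f(t,X,V)=\delta^0 .
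\end{align}
Hence each solution of \eqref{dec} within $\T$ yields a function $x$ with defect $\delta$.
\item[(3)] The image of every tube under $\Phi$ contains a tube. At corresponding points,
\begin{align}\label{flag}
 \im X_u=S_{can},\qquad
 S_{[k-1]}=S_{can}\oplus\im[X_{\delta^k}\ \cdots\ X_{\delta^{\mu-1}}],\quad 0\le k<\mu .
\end{align}
\end{description}
\end{proposition}

\begin{proof}
For $k\in\{\mu-1,\mu\}$ consider $z\mapsto(\Pi z^0,\FF_{[k]})$ on a small tube. Its
Jacobian is surjective, since $\A_{[k]}$ is surjective and $\Pi S_{[k]}=\R^d$. A
vector $w$ in its kernel has $w^0\in S_{can}\cap\ker\Pi=\{0\}$. For $k=\mu$ it also
has $w^1=0$, by $1$-fullness. Lemma \ref{l.fac} gives the first claim of (3) and
representations
\[
 z^0=X(t,\Pi z^0,\FF_{[\mu-1]}),\qquad z^1=V(t,\Pi z^0,\FF_{[\mu]})
\]
on a tube $\Omega_0$. Choose $\T\subseteq\Phi(\Omega_0)$, then
$\Omega\subseteq\Omega_0$, and put $U=\Pi'X+\Pi V$. This proves (1). Each point of
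$\T$ is attained by a polynomial $x$ running in $\Omega_0$ on a short interval.
Evaluating and differentiating \eqref{dec} along $x$ gives (2).

Finally, $w^0=X_u\Pi w^0+\sum_{i<\mu}X_{\delta^i}q^i$ with $q=\A_{[\mu-1]}w$, and
$(\Pi w^0,q)$ takes all values. This gives \eqref{flag}. The sum is direct because
$\Pi X_u=I$ and $\Pi X_{\delta^i}=0$.
\end{proof}

\begin{corollary}\label{c.tame}
There are a tube and a constant $c$ such that all $x,y$ running in this tube on a
subinterval $J\ni t_0$ satisfy
\begin{align}\label{tame}
 \max_J|x-y|\le c\big(|\Pi(x-y)(t_0)|+\max_J|(\delta_x-\delta_y)_{[\mu-1]}|\big).
\end{align}
\end{corollary}

\begin{proof}
For $e=\Pi(x-y)$ and $q=\delta_x-\delta_y$ the mean value theorem gives
$e'=Ae+\sum_{i\le\mu}B_iq^{(i)}$ with bounded coefficients. In a small tube of order
at least $\mu+2$, the derivative $B_\mu'$ is bounded too. Apply Gronwall's lemma to
$e-B_\mu q^{(\mu-1)}$.
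\end{proof}

\section{What an a priori bound implies}\label{s.nec}

In this section no rank condition and no solvability is assumed.

\subsection{An elimination step}

Let $P=E\partial+F$ be square, with coefficients in a commutative ring with a
derivation. If $K$ is invertible and $EKe_1=0$, then the first column of $P\circ K$
is the derivative-free column $g=(FK+EK')e_1$. If also $Lg=\beta e_1$ with $L$
invertible, then
\begin{align}\label{step}
 LPK=\begin{bmatrix}\beta&B\\0&P_1\end{bmatrix}
\end{align}
with first order operators $B$ and $P_1$. Steps of this kind go back to \cite{CP}.
We call $P$ \emph{triangularizable} if there are invertible $L,K$ with
\begin{align}\label{tri}
 LPK=\begin{bmatrix}I+\mathcal N&B\\0&I_d\partial+A\end{bmatrix},
\end{align}
where $\mathcal N$ is a strictly upper triangular first order operator. This holds
if $E$ is invertible. It also holds if, in \eqref{step}, $\beta$ is a unit and $P_1$
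is triangularizable.

Let $P$ be triangularizable over the ring of formal power series $\RR=\R[[\tau]]$.
We solve the ODE in the last block and substitute backwards, noting that
$(I+\mathcal N)^{-1}$ has order less than $m$. This shows that $P\RR^m=\RR^m$, that
\begin{align}\label{loss}
 \tau^i\RR^m\subseteq P(\tau^{i-m}\RR^m),\qquad i\ge m,
\end{align}
and that, with $\Pi_0=[0\ I_d]K^{-1}$,
\begin{align}\label{rep}
 \partial^j=A_j\Pi_0+Q_jP,\qquad A_j\in\RR^{m\times d},\quad j\ge0,
\end{align}
for differential operators $Q_j$ of order less than $m+j$. Moreover $Pw=0$ has a
formal solution for each value of $\Pi_0w$ at $\tau=0$. Hence, at $\tau=0$, the
matrix $\A_{[m]}$ is surjective and $\dim S_{[m]}=d$. Together with \eqref{rep} for
$j=1$ we obtain
\begin{align}\label{point}
 \E_{[m]}\text{ is $1$-full},\qquad\rank\E_{[m]}=m^2+d\qquad\text{at }\tau=0.
\end{align}

\subsection{Linear DAEs}

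\begin{proposition}\label{p.neclin}
Let a linear DAE on $\I$ satisfy, for some $n\ge1$, $k\ge n-1$ and $c$,
\begin{align}\label{est}
 |w^n|\le c\,|\A_{[k]}(t)w|\qquad\text{for all }t\in\I
 \text{ and all }w\text{ with }w_{[n-1]}=0 .
\end{align}
Then it is almost regular.
\end{proposition}

\begin{proof}
Since $\A_{[k]}$ is bounded, we have with a new constant, for all $w$,
\begin{align}\label{est2}
 |w^n|\le c\,|\mathcal B(t)w|,\qquad\mathcal B(t)w:=(w_{[n-1]},\A_{[k]}(t)w).
\end{align}

\emph{Step 1: a formal identity.} Fix $t_0\in\I$ and pass to Taylor series in
$\tau=t-t_0$. Each row $\rho$ of the map $w\mapsto w^n$ is an $\RR$-linear
combination of the rows of $\mathcal B$. Otherwise the Smith normal form of
$\mathcal B$ provides a vector $w$ of Laurent series for which $\rho w$ has a pole
and $\mathcal Bw$ has none. The principal part of $w$ has the same two properties,
and it violates \eqref{est2} as $t\to t_0$. Thus
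$\partial^n=\sum_{j<n}C_j\partial^j+QP$ over $\RR$. Consequently
\[
 M(P)=\RR[\partial]^{1\times m}/\RR[\partial]^{1\times m}P
\]
is finitely generated as an $\RR$-module. Since $\RR$ is Noetherian, each of its
elements is annihilated by an operator with leading coefficient $1$.

\emph{Step 2: if $M(P)$ is finitely generated over $\RR$, then $P$ is
triangularizable.} We use induction on $m$. By the last remark there is a $Q$ for
which $QP$ has leading coefficient $I$. If $\det E\neq0$ in $\RR$, the leading
coefficient of $QP$ is that of $Q$ times $E$, so $E$ is invertible. If $\det E=0$,
the step \eqref{step} is possible, because $\RR$ is a principal ideal domain. Then
$\RR[\partial]/\RR[\partial]\beta$ is a quotient of $M(P)$. So some left multiple of
$\beta$ has leading coefficient $1$, and $\beta$ is a unit. Hence
$M(P_1)\cong M(P)$, and the induction hypothesis applies.

\emph{Step 3: the rank is constant.} We now have \eqref{point} at each $t\in\I$,
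with a lower semicontinuous $d(t)$. Let $\bar d$ be its maximum and $J$ a component
of the relatively open set $\{d=\bar d\}$. Suppose $J\ne\I$. Then $J$ has an
endpoint $t_1$ with $d(t_1)<\bar d$. The DAE is almost regular on compact
subintervals of $J$, so $Pw=0$ has a $\bar d$-dimensional solution space on $J$. By
\eqref{est2} and Gronwall's lemma, $w_{[n-1]}$ has a limit at $t_1$, and this limit
vanishes only for $w=0$.

Take \eqref{rep} at $t_1$ and, by Borel's lemma, represent all series by smooth
functions. The operators $\Lambda_j=\partial^j-A_j\Pi_0-Q_jP$ then have coefficients
vanishing to infinite order at $t_1$. Let $\varphi_h(t)=h^{-1}\varphi((t-t_1)/h)$ be
test functions with integral one and support in the interior of $J$. As $w$ is
bounded, integration by parts gives $\int\varphi_h\Lambda_jw\,dt\to0$ for $h\to0$.
Therefore
\[
 w^{(j)}(t_1)=A_j(t_1)\Pi_0(t_1)w(t_1),\qquad j<n .
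\]
So $w\mapsto\Pi_0(t_1)w(t_1)\in\R^{d(t_1)}$ is injective, a contradiction. Hence
$\E_{[m]}$ has constant rank and is $1$-full.
\end{proof}

\subsection{Nonlinear DAEs}

\begin{definition}\label{d.bound}
The DAE \emph{admits a priori bounds along $x_*$} if there is an order $\kappa$ such
that, for every $l$, there are $k$, $\varepsilon>0$ and $C$ with
\begin{align}\label{bound}
 t\in\I,\quad|z_{[\kappa]}-x_{*[\kappa]}(t)|\le\varepsilon,\quad
 |\FF_{[k]}(t,z)|\le\varepsilon\qquad\Longrightarrow\qquad|z_{[l]}|\le C .
\end{align}
\end{definition}

A mere bound cannot be differentiated. The idea is to vary a jet only in high
orders, where the derivative array is exactly affine over a long range, and to
remove the remaining nonlinear terms in still higher orders. This is possible at a
dense set of jets.

\begin{lemma}\label{l.generic}
Regard $P=E\partial+F$ as an operator whose coefficients are functions of jets, with
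derivation $D$. The space of the $(t,z_{[2m]})$ has a dense open subset on which,
locally, one of the following holds, with coefficients depending only on
$(t,z_{[2m]})$:
\begin{description}
\item[(a)] $P$ is triangularizable.
\item[(b)] There are a column $W=\sum_{j<m}W_j\partial^j$ and a row of functions
$\lambda$ with $PW=0$ and $\lambda W=1$.
\end{description}
\end{lemma}

\begin{proof}
Shrink a given open set until $\rank E$ is constant. If $E$ is invertible, (a)
holds. Otherwise choose $K$ with $EKe_1=0$, and shrink until $g$ vanishes
identically or nowhere. In the first case (b) holds with $W=Ke_1$. In the second we
obtain \eqref{step} locally with $\beta=1$ and continue with $P_1$. Alternative (a)
passes from $P_1$ to $P$. So does (b), with
$W=K\binom{-B\tilde W}{\tilde W}$ and $\lambda=(0,\tilde\lambda)K^{-1}$, where
$\tilde W,\tilde\lambda$ belong to $P_1$. There are at most $m$ steps forward and
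$m-1$ steps back, and each costs one derivative.
\end{proof}

\begin{theorem}\label{t.nec}
A DAE that admits a priori bounds along $x_*$ is almost regular along $x_*$.
\end{theorem}

\begin{proof}
Put $n=\max\{\kappa,3m\}+3$ and take $k,\varepsilon,C$ from \eqref{bound} for
$l=n+m$. Let $\Omega_1$ be a tube on which the premise of \eqref{bound} holds with
$\varepsilon/2$. Consider a jet $(t_0,z)\in\Omega_1$ over the dense set of Lemma
\ref{l.generic}.

We identify a jet $y$ at $t_0$ with $\sum y^i\tau^i/i!\in\RR^m$. For a function $g$
of jets put $\hat g(y)=\sum D^ig(t_0,y)\tau^i/i!$. This respects products and
derivatives, so the identities of Lemma \ref{l.generic} become identities for
operators $P_y,W_y$ over $\RR$ whenever $y\in z+\tau^n\RR^m$. All these $y$ have
$y_{[\kappa]}=z_{[\kappa]}$.

\emph{Alternative (b) is impossible.} Consider in $z+\tau^{n+1}\RR^m$ the equation
\[
 \frac{dy}{ds}=W_y\tau^{n+m},\qquad y|_{s=0}=z .
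\]
Its right-hand side lies in $\tau^{n+1}\RR^m$. Changing $y$ by an element of
$\tau^i\RR^m$, $i>n$, changes the right-hand side by an element of
$\tau^{i-2m+n+1}\RR^m\subseteq\tau^{i+m+1}\RR^m$. So the equation for each
coefficient of $y$ involves only lower ones, and successive integration yields a
solution for all $s\in\R$. Moreover
\[
 y\equiv z+s\,W_z\tau^{n+m}\pmod{\tau^{n+m+1}} .
\]
Because of $\lambda W=1$, the factor of $s$ is nonzero modulo $\tau^{n+m+1}$. Hence
$y_{[n+m]}$ is unbounded. On the other hand
$\frac d{ds}\hat f(y)=P_yW_y\tau^{n+m}=0$, so $\FF_{[k]}(t_0,y)$ is constant. This
contradicts \eqref{bound}.

\emph{Alternative (a) yields a linear estimate.} By Taylor's formula,
\begin{align}\label{taylor}
 \hat f(y+v)-\hat f(y)-P_zv\in\tau^{n+j-2}\RR^m
 \quad\text{for }y\in z+\tau^n\RR^m,\ v\in\tau^j\RR^m,\ j\ge n .
\end{align}
Let $w\in\tau^n\RR^m$, and let $q$ be the Taylor polynomial of $P_zw$ of degree
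$2n-3$. For $y=z+w$ the residual $\hat f(z)+q-\hat f(y)$ lies in $\tau^{2n-2}\RR^m$.
Whenever the residual lies in $\tau^i\RR^m$ with $i\ge2n-2$, it equals $P_zv$ for
some $v\in\tau^{i-m}\RR^m\subseteq\tau^{n+1}\RR^m$, by \eqref{loss}. By
\eqref{taylor} and $n\ge m+3$, the residual of $y+v$ lies in $\tau^{i+1}\RR^m$. The
iteration converges $\tau$-adically to a jet $y$ with
\[
 y\equiv z+w\pmod{\tau^{n+1}},\qquad\hat f(y)=\hat f(z)+q .
\]
If $|\A_{[2n-3]}(t_0,z)w|\le\varepsilon/2$, then both $y$ and $z$ satisfy the
premise of \eqref{bound}. Hence $|w^n|=|y^n-z^n|\le2C$. By homogeneity,
\[
 |w^n|\le\frac{4C}{\varepsilon}\,|\A_{[2n-3]}(t_0,z)w|
 \qquad\text{whenever }w_{[n-1]}=0 .
\]
The constant does not depend on $(t_0,z)$, so the inequality extends to all of
$\Omega_1$ by continuity. Proposition \ref{p.neclin} now applies to the
linearization along every function running in $\Omega_1$.
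\end{proof}

\section{The perturbation index}\label{s.pert}

Corollary \ref{c.tame} presupposes that higher derivatives are under control. The
perturbation index grants no such control: only the norm occurring in the estimate is
small.

\subsection{Three possible values}

For $s=n+\alpha$ with $n\in\mathbb N_0$ and $0\le\alpha<1$ let
$\|\delta\|_s=\max|\delta_{[n]}|+[\delta^{(n)}]_\alpha$. Here $[\cdot]_\alpha$ is
the H\"older seminorm, which is omitted for $\alpha=0$.

\begin{definition}\label{d.pert}
The estimate $(P_s)$ holds along a reference function $y$ on $\I$ if there are
$\kappa$, $\varepsilon>0$ and $c$ such that every reference function $x$ on an
interval $[a,b']\subseteq\I$ satisfies there
\begin{align}\label{Ps}
 \max|x-y|\le c\,\big(|x(a)-y(a)|+\|\delta_x-\delta_y\|_s\big),
\end{align}
provided that the bracket is at most $\varepsilon$ and
\begin{align}\label{branch}
 |x_{[\kappa]}(a)-y_{[\kappa]}(a)|\le\varepsilon .
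\end{align}
The \emph{perturbation index} $\mu_p(y)$ is the least integer $\nu\ge1$ with
$(P_{\nu-1})$. The \emph{H\"older index} is
$\sigma(y)=1+\inf\{s\ge0:(P_s)\text{ holds}\}$. By $\bar\mu_p$ and $\bar\sigma$ we
denote the limits of their suprema over shrinking neighborhoods of $x_*$.
\end{definition}

Apart from \eqref{branch}, $\mu_p$ is the index of \cite{HLR} and
\cite[Section 9.4]{ELM}. Passing to neighborhoods follows \cite{CG}. Condition
\eqref{branch} concerns one instant only and selects a branch of the implicit
equation. Some such condition is unavoidable (Example \ref{e.sharp}). On regularity
regions we shall weaken it, and remove it for quasilinear DAEs (Proposition
\ref{p.branch}).

In \eqref{dec} we abbreviate
\[
 p=(t,\delta_{[\mu-2]}),\qquad v=\delta^{\mu-1},\qquad\eta=\delta^\mu ,
\]
with $p=t$ for $\mu=1$. If $U=U_0(p,v,u)+\Gamma(p,v,u)\eta$ is affine in $\eta$, the
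columns $\Gamma_i$ define vector fields and brackets
\[
 Z_i=\partial_{v_i}+\Gamma_i\cdot\partial_u,\qquad
 [Z_i,Z_j]=R_{ij}\cdot\partial_u,\qquad R_{ij}=Z_i\Gamma_j-Z_j\Gamma_i .
\]
Exactly one of the following cases occurs:
\begin{description}
\item[(I)] On some tube, $U$ is affine in $\eta$ and all $R_{ij}$ vanish.
\item[(II)] On some tube $U$ is affine in $\eta$, but (I) fails.
\item[(III)] On no tube is $U$ affine in $\eta$.
\end{description}
We say that $f$ has the \emph{line property} if $f(t,x,\cdot)$, whenever it is
constant on a segment, is constant on the whole line through it. This holds if $f$
is real analytic in $x^1$, in particular for all quasilinear DAEs. It also holds if
$\ker E$ does not depend on $x^1$.

\begin{theorem}\label{t.three}
Let the DAE be almost regular on $\G$, with index $\mu$ near $x_*$. Then
$\mu\le\bar\sigma\le\bar\mu_p\le\mu+1$. If $f$ has the line property, then
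\[
 (\bar\sigma,\bar\mu_p)=
 \begin{cases}(\mu,\ \mu)&\text{in case (I)},\\
 (\mu+\tfrac12,\ \mu+1)&\text{in case (II)},\\
 (\mu+1,\ \mu+1)&\text{in case (III)}.\end{cases}
\]
\end{theorem}

\begin{proof}
For the general bounds and in case (III) put $\T'=\T$. In cases (I) and (II) shrink
$\T$ until $U$ is affine, and let $\T'$ be $\T$ with $\eta\in\R^m$ unrestricted.
Then $V$ is affine in $\eta$, and by the line property \eqref{id} persists on $\T'$.
Let $y$ be near $x_*$ and $u_y=\Pi y$.

\emph{Step 1: reduction to the inherent ODE.} For suitable $\kappa$ and
$\varepsilon$, condition \eqref{branch} ensures that $x$ satisfies \eqref{dec} near
$t=a$. This is its only use. Continue $u$ within $\T'$ as a solution of the ODE in
\eqref{dec} with $\delta=\delta_x$, and put $\hat x=X(t,u,\delta_{[\mu-1]})$. Then
$x$ and $\hat x$ have the same defect. If they agree on $[a,t_1]$, $t_1>a$, their
jets at $t_1$ agree. Proposition \ref{p.dec}(1), applied along $x$ around $t_1$,
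shows that they agree beyond $t_1$. So $x=\hat x$ as long as $u$ exists. It remains
to estimate $u-u_y$; each estimate below also keeps $u$ within $\T'$ up to $b'$.

\emph{Step 2: upper bounds.} Gronwall's lemma gives $(P_\mu)$.

In case (I), the Frobenius theorem provides $\psi(p,v,\tilde u)$ on a tube with
$\psi_v=\Gamma(p,v,\psi)$ and $\psi(p,0,\tilde u)=\tilde u$. The substitution
$u=\psi(p,v,\tilde u)$ gives
\[
 \tilde u'=\psi_{\tilde u}^{-1}(U_0-\psi_pp').
\]
The right-hand side depends only on $(t,\tilde u,\delta_{[\mu-1]})$. So Gronwall's
lemma gives $(P_{\mu-1})$.

In case (II), put $Y=(t,\delta_{[\mu-1]})$. The ODE takes the form
$(Y,u)'=B(Y,u)Y'$, and we cut $B$ off outside a smaller tube. Lemma \ref{l.young}
gives $(P_{\mu-1+\alpha})$ for all $\alpha\in(\frac12,1)$.

\emph{Step 3: lower bounds.} Suppose that $(P_s)$ holds along $y$. We solve
\eqref{dec} with $\delta=\delta_y+g$ and $u(a)=u_y(a)$. Here $g$ contains a factor
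$\chi\in\mathcal C_c^\infty(a,b)$, so that $x=y$ near $a$. By \eqref{Ps},
$|u-u_y|\le C\|g\|_s$ as long as the solution stays in $\T'$. Hence for the
following families $u$ exists on $\I$ and tends to $u_y$ uniformly.

(a) \emph{If $s<\mu-1$, then $X_v=0$ along $y$.} Take
$g=\epsilon\chi\cos(\omega t)\zeta$ with $\zeta\in\R^m$. For fixed $\omega$ and
$\epsilon\to0$,
\[
 x-y=X_u(u-u_y)+\sum_{i<\mu}X_{\delta^i}g^{(i)}+O(\epsilon^2).
\]
Thus $|X_v(\chi\cos\omega t)^{(\mu-1)}\zeta|\le C(\omega^s+\omega^{\mu-2})$. Now let
$\omega\to\infty$.

(b) \emph{If $s<\mu$, then $U_{\eta\eta}=0$ along $y$.} Take
$g=\omega^{-\mu}\chi\cos(\omega t-\mu\pi/2)\zeta$ with small $\zeta$. Then
$\|g\|_s\to0$, $g_{[\mu-1]}\to0$ and
$g^{(\mu)}=\chi\cos(\omega t)\zeta+O(\omega^{-1})$. Letting $\omega\to\infty$ in the
integrated ODE gives, along $y$,
\[
 \frac1{2\pi}\int_0^{2\pi}U(p,v,u,\eta+\chi\zeta\cos\phi)\,d\phi=U(p,v,u,\eta).
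\]
Compare the terms of second order in $\zeta$.

(c) \emph{In case (II), if $s<\mu-\frac12$, then all $R_{ij}$ vanish along $y$.} For
$i\ne j$ take
\[
 g=\omega^{1/2-\mu}\chi\,(e_i\cos\phi+e_j\sin\phi),\qquad\phi=\omega t-(\mu-1)\pi/2,
\]
and put $\xi=g^{(\mu-1)}$. Then $\|g\|_s\to0$, $g_{[\mu-2]}=O(\omega^{-3/2})$,
$\xi=O(\omega^{-1/2})$ and $\xi'=O(\omega^{1/2})$. The bounded products
$\xi_i\xi_j'$ and $\xi_j\xi_i'$ tend weakly to $\chi^2/2$ and $-\chi^2/2$, and all
other $\xi_k\xi_l'$ tend weakly to zero. Evaluate $\Gamma$ and its derivatives at
$u(t)$ and at the values of $p,v$ belonging to $y$. Then $u'=\Gamma\xi'+O(1)$, and
Taylor expansion gives
\[
 (u-\Gamma\xi)'=U(t,u,\delta_{y[\mu]})
 +\sum_{k,l}\Big(\partial_{v_l}\Gamma_k\,\xi_l\xi_k'
 -(\partial_u\Gamma_k)\Gamma_l\,\xi_k\xi_l'\Big)+O(\omega^{-1/2}).
\]
Integrating and passing to the limit yields
$u_y'=U(t,u_y,\delta_{y[\mu]})+\frac12\chi^2R_{ij}$. So $\chi^2R_{ij}=0$.

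\emph{Step 4: conclusion.} By (T) and Proposition \ref{p.dec}(3), the curves
$(t,u_y,\delta_{y[\mu]})$ with $y$ in any neighborhood of $x_*$ cover a tube. For
$\mu\ge2$, the function $X_v$ does not vanish identically on any tube, by
\eqref{flag} and the minimality of $\mu$. So (a) gives $\bar\sigma\ge\mu$, which is
trivial for $\mu=1$. In the same way (c) gives $\bar\sigma\ge\mu+\frac12$ in case
(II), and (b) gives $\bar\sigma\ge\mu+1$ in case (III).
\end{proof}

Step 3 applies to $y=x_*$ as well. So $\sigma(x_*)$ itself has the stated value as
soon as $X_v$, some $R_{ij}$, or $U_{\eta\eta}$, respectively, is nonzero at one
point of $x_*$.

\subsection{A geometric view on the three cases}

For fixed $p$ let $\pi_p(u,v)=X(t,u,\delta_{[\mu-2]},v)$. By \eqref{flag},
$\im d\pi_p=S_{[\mu-2]}$. On a regularity region this space has constant dimension,
so $\pi_p$ is locally a submersion onto a manifold $\mathcal C_p$. This is the
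constraint manifold of order $\mu-2$ of the perturbed DAE; for $\mu=1$ it is open in
$\R^m$.

\begin{proposition}\label{p.inv}
Let the DAE be almost regular on $\G$, and let $\ker E=N_0(t,x)$ be independent of $x^1$.
\begin{description}
\item[(1)] Case (III) does not occur.
\item[(2)] If $N_0=\ker\varphi_x$ for some function $\varphi(t,x)$, in particular if
the derivative is properly involved, then case (I) occurs.
\item[(3)] On a regularity region, case (I) occurs exactly if $N_0\cap T\mathcal C_p$
is an involutive distribution on every $\mathcal C_p$ near $x_*$. Its dimension is
$\theta_{\mu-2}$, where $\theta_{-1}=m-r$. In particular, $\theta_{\mu-2}=1$ implies (I).
\end{description}
\end{proposition}

\begin{proof}
Differentiating \eqref{id} with respect to $\eta$ shows that the columns of
$V_\eta=X_uU_\eta+X_v$ lie in $N_0(t,X)$. Since $X_u$ is injective and
$\im X_u\cap N_0=\{0\}$, this determines $U_\eta$ independently of $\eta$, which
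proves (1). For the same reason the $Z_i$ span exactly $(d\pi_p)^{-1}N_0$. Their
brackets have no $v$-component, so they commute if and only if their span is
involutive. In (2) this span is the kernel of the differential of
$\varphi(t,\pi_p(\cdot))$, hence involutive. In (3) it is the preimage of
$N_0\cap T\mathcal C_p=\ker E\cap S_{[\mu-2]}$ under a submersion. Such a preimage
is involutive exactly if the distribution is.
\end{proof}

\subsection{Regularity regions and the choice of the branch}

\begin{proposition}\label{p.branch}
Let $\G$ be a regularity region and $y=x_*$.
\begin{description}
\item[(1)] $(P_\mu)$ holds with \eqref{branch} replaced by
$|x'(a)-x_*'(a)|\le\varepsilon$.
\item[(2)] If $\ker E=N_0(t,x)$, all estimates from Step 2 above hold with
\eqref{branch} replaced by
\[
 \dist\big(x'(a)-x_*'(a),\,N_0(a,x(a))\big)\le\varepsilon .
\]
For quasilinear DAEs this condition can be omitted.
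\end{description}
\end{proposition}

\begin{proof}
For a quasilinear DAE, $E(a,x(a))(x'(a)-x_*'(a))$ is small together with the bracket
in \eqref{Ps}. As $E$ has constant rank, the last sentence follows from the rest. By
Step 1 above it suffices to verify \eqref{dec} near $t=a$. In both cases
$\delta_{[\mu-1]}$ is small, where $\delta=\delta_x$. We work near the jet of $x_*$
at $a$ and call its images base points.

The map $(t,z)\mapsto(t,z^0,\FF_{[k]})$ has constant rank. Its local image is a
manifold $\{h_k(t,x,\delta_{[k]})=0\}$, where $h_k$ has full rank in
$(x,\delta_{[k]})$ and $\ker\partial_xh_k=S_{[k]}$. Let $h_{-1}$ be void. With $D$
acting also on the variables $\delta^i$, put
\[
 \mathcal Y_k=\{(t,x,x^1,\delta_{[k]}):\ f(t,x,x^1)=\delta^0,\ h_{k-1}=0,\ Dh_{k-1}=0\}.
\]

\emph{Near its base point, $\mathcal Y_k$ is the local image of
$\Psi_k(t,z)=(t,z^0,z^1,\FF_{[k]})$.} The image lies in $\mathcal Y_k$. It suffices
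to show that, at $t=a$, each solution $(w^0,w^1,q_{[k]})$ of the linearized
equations of $\mathcal Y_k$ lies in $\im\partial_z\Psi_k$. For then a maximal
independent subfamily of these equations defines a manifold containing
$\mathcal Y_k$, into which $\Psi_k$ is a submersion.

The linearized equations say two things. First, $Ew^1+Fw^0=q^0$. Second,
$(w^0,q_{[k-1]})$ and $(w^1,q^1,\dots,q^k)$ are value and derivative of a section of
the bundle $\{(\tilde w^0,\A_{[k-1]}\tilde w)\}$ along $x_*$. These conditions and
the claim are invariant under equivalence transformations, so we may use the form in
Proposition \ref{p.lin}(4). For its ODE part the claim is clear. For $Nw'+w=q$ the
bundle is given by $w^0-\sum_{j<k}(-N)^jq^j\in\im N^k$. As $N$ is constant,
\[
 w^1=\sum_{j<k}(-N)^jq^{j+1}+(-N)^k\zeta\qquad\text{for some }\zeta .
\]
The recursion $w^{k+1}=\zeta$, $w^j=q^j-Nw^{j+1}$ reproduces $w^1$ and $w^0$, and
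gives the required preimage.

\emph{The functions $h_k$, $k<\mu$, vanish along $x$ near $a$.} If this holds for
$k-1$, then $(t,x,x',\delta_{[k]})\in\mathcal Y_k$. In case (1) this point is near
the base point, so $h_k=0$. In case (2), the matrix with block rows $E(t,x,x_*'(a))$
and $\partial_xh_{k-1}$ maps $x'-x_*'(a)$ to a small vector, by the assumption and
by $Dh_{k-1}=0$. Its kernel $N_0\cap S_{[k-1]}$ has constant dimension on
$\{h_{k-1}=0\}$. So we can bring $x'$ close to $x_*'(a)$ by adding an element of
this kernel. This preserves the equations of $\mathcal Y_k$, and again $h_k=0$.

From $h_{\mu-1}=0$ we obtain $x=X(t,u,\delta_{[\mu-1]})$ with $u=\Pi x$. Therefore
$x'=V+X_u\xi$ with $\xi=u'-U$, and
\[
 f(t,X,V+X_u\xi)=\delta=f(t,X,V).
\]
In case (1), both $x'$ and $V$ are close to $x_*'(a)$, so $\xi$ is small. In case
(2) we may replace $V$ in this equation by $V|_{\eta=0}$, because the difference
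lies in $N_0$. Also $X_u\xi$ is close to $N_0$, so again $\xi$ is small. Since
$EX_u$ is injective, $\xi=0$.
\end{proof}

\section{Simple examples for the three values and for the hypotheses}\label{s.ex}

\begin{example}[same characteristic values, three perturbation indices]\label{e.three}
For $\mu\ge1$ consider, in the unknowns $x_0,y_1,\dots,y_\mu,z_1,\dots,z_\mu$,
\[
 x_0'-\gamma(y_\mu,z_\mu')=0,\quad y_1=0,\quad z_1=0,\quad
 y_{i+1}-y_i'=0,\quad z_{i+1}-z_i'=0\quad(1\le i<\mu).
\]
In any linearization we subtract $\partial_2\gamma$ times the last unknown from the
first. There remain two constant Jordan blocks of order $\mu$ and a scalar ODE
driven by them without derivatives. So the whole space is a regularity region with
index $\mu$, $d=1$ and $\theta_0=\dots=\theta_{\mu-2}=2$, whatever $\gamma$ is.
Number the defects of the first three equations by $0,1,2$. With $u=x_0$ the
inherent ODE reads
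\[
 u'=\delta_0+\gamma(v_1+\cdots,\ \eta_2+\cdots),
\]
where the dots stand for derivatives of $\delta$ of lower order. The choices
$\gamma=0$, $\gamma=y_\mu z_\mu'$ and $\gamma=(z_\mu')^2$ give $\sigma=\mu$,
$\mu+\frac12$ and $\mu+1$ along every solution. The second DAE is quasilinear. For
$\mu=1$ it is a variant of an example in \cite{HLR}.
\end{example}

\begin{example}[a solution consisting of harmless critical points]
The DAE
\[
 x_3x_2'+x_1=0,\qquad x_3x_3'+x_2=0,\qquad x_3=0
\]
from \cite{CG} is discussed in \cite[Section 9.6]{ELM}. All its linearizations have
the form \eqref{tri} with $d=0$, so it is almost regular everywhere and case (I)
occurs. The linearization along $x_*=0$ has index one. The adjacent regularity
regions $x_3>0$ and $x_3<0$ have index three. Hence $\mu=\bar\sigma=\bar\mu_p=3$.
\end{example}

\begin{example}[the hypotheses are needed]\label{e.sharp}
The DAE $t^2x_1'+x_1=0$, $x_2=0$ on $[-1,1]$ has perturbation index one, as one sees
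by inspecting a maximum point of $|x_1|$. It is not almost regular. So Definition
\ref{d.bound} must involve derivatives of $x$.

For $(x_1')^3=0$, $x_2=0$, the derivative $x'$ is a continuous function of
$\delta_{[1]}$. The linearization along $x_*=0$ is singular. So Lipschitz continuity
in Theorem \ref{t.main}(2) cannot be weakened to continuity.

The system $\exp(x_1'+ix_2')=1$, $x_3=0$, read as three real equations, is regular
with index one everywhere. It has the solutions $0$ and $(0,2\pi(t-a),0)$ with the
same initial value. So \eqref{Ps} fails for all $s$ unless a branch is selected.
\end{example}

\section{Main equivalence theorem concerning nonlinear DAEs}\label{s.main}

\begin{theorem}\label{t.main}
Let $f$ be of class $\mathcal C^\infty$ with singular $f_{x^1}$, and let $x_*$ be a
smooth solution of \eqref{DAE} on $\I=[a,b]$.
\medskip

\noindent\textbf{Part A (Equivalence):} The following six assertions are equivalent.
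\begin{description}
\item[(1)] The DAE admits a priori bounds along $x_*$.
\item[(2)] For some $k$ and on some tube, $z^1$ is a Lipschitz function of
$(z^0,\FF_{[k]}(t,z))$ for each $t$, with a constant independent of $t$.
\item[(3)] The linearizations along all functions near $x_*$ are almost regular.
\item[(4)] Some $\E_{[\nu]}$ has constant rank and is $1$-full on a tube.
\item[(5)] The DAE has a decoupling as in Proposition \ref{p.dec}(1),(2).
\item[(6)] The initial value problem is well-posed. That is, there are a tube
$\Omega$, an integer $d$ and a function $\Pi:\I\to\R^{d\times m}$ such that:
\begin{itemize}
\item two functions running in $\Omega$ on a subinterval coincide if they have the
same defect and, at one point, the same value of $\Pi x$;
\item for each tube $\Omega'$ there are $k$ and $\varepsilon>0$ such that
$\delta_x=\delta$, $\Pi(t_0)x(t_0)=\gamma$ has a solution running in $\Omega'$ on
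$\I$ whenever $t_0\in\I$ and $\|\delta\|_k+|\gamma-\Pi(t_0)x_*(t_0)|\le\varepsilon$.
\end{itemize}
\end{description}

\noindent\textbf{Part B (Index and characteristic values):} Let these assertions
hold, and let $\mu$ be the least $\nu$ in (4). Call a jet \emph{regular} if
$\E_{[0]},\dots,\E_{[m]}$ have constant rank near it. In every sufficiently small
tube the regular jets are dense, and $\mu$ is the largest of their indices. Estimate
\eqref{tame} holds, and for $\mu\ge2$ its order $\mu-1$ cannot be lowered. At
regular jets,
\[
 \rank[X_{\delta^k}\ \cdots\ X_{\delta^{\mu-1}}]=\theta_{k-1}+\dots+\theta_{\mu-2},
 \qquad1\le k<\mu .
\]

\noindent\textbf{Part C (Perturbation index):} If the DAE is almost regular on $\G$
and $f$ has the line property, then the H\"older index $\bar\sigma$ is $\mu$,
$\mu+\frac12$ or $\mu+1$, according to the cases (I), (II), (III). All three values
occur on regularity regions of every index. If $\G$ is a regularity region with
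index $\mu$ and the derivative is properly involved, then
\[
 \mu_p(x_*)=\sigma(x_*)=\mu\qquad\text{along every solution }x_*\text{ in }\G,
\]
with the branch selected as in Proposition \ref{p.branch}(2).
\end{theorem}

\begin{proof}
\textbf{Part A:}
\begin{itemize}
\item (1)$\Rightarrow$(3) is Theorem \ref{t.nec}.
\item (2)$\Rightarrow$(3): Differentiation gives \eqref{est} with $n=1$ on the tube,
and Proposition \ref{p.neclin} applies.
\item (4)$\Rightarrow$(3) holds by definition, and (3)$\Rightarrow$(4) was noted
after Definition \ref{d.mu}.
\item (3)$\Rightarrow$(5) is Proposition \ref{p.dec}, and (5)$\Rightarrow$(2)
follows from $z^1=V$.
\item (5)$\Rightarrow$(6) follows from uniqueness and continuous dependence for the
inherent ODE, since each $x^{(j)}$ is a smooth function of $(t,u,\delta_{[\mu-1+j]})$.
\item (6)$\Rightarrow$(1): Let $\kappa$ be the order of $\Omega$. Given $l$, choose
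$\Omega'\subseteq\Omega$ of order at least $l$, and the corresponding $k$. Let
$(t_0,z)$ satisfy the premise of \eqref{bound} with a sufficiently small constant.
Take a polynomial $y$ with this jet up to order $\max\{\kappa,k+1,l\}$. There is a
$\delta$ on $\I$ with small $\|\delta\|_k$ that equals $\delta_y$ near $t_0$: keep
the Taylor polynomial of $\delta_y$ of degree $k$, and cut off the remainder on a
short interval. The solution for $\delta$ and $\gamma=\Pi(t_0)z^0$ runs in $\Omega'$
and coincides with $y$ near $t_0$. Hence $z_{[l]}$ is bounded.
\end{itemize}

\textbf{Part B:} Ranks of continuous matrix functions are locally constant on a
dense open set. On a small tube $S_{[\mu-1]}=S_{can}$, so all indices are at most
$\mu$. For $\mu\ge2$ the set where $\dim S_{[\mu-2]}>d$ is open, by Proposition
\ref{p.lin}(1), and it meets every tube. Its regular jets have index $\mu$. The
estimate is Corollary \ref{c.tame}. Its optimality follows from Steps 3(a) and 4 in
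the proof of Theorem \ref{t.three}, whose test functions stay in the given tube for
small $\epsilon$. The rank formula follows from \eqref{flag} and Proposition
\ref{p.lin}(4).

\textbf{Part C:} The first two claims are Theorem \ref{t.three} and Example
\ref{e.three}. Propositions \ref{p.inv}(2) and \ref{p.branch}(2) give
$\mu_p(x_*)\le\mu$. On a regularity region $X_v$ vanishes nowhere, by \eqref{flag}.
So Step 3(a) gives $\sigma(x_*)\ge\mu$.
\end{proof}

\section{Conclusions}

For smooth nonlinear DAEs, a priori bounds, well-posedness, almost regularity of the
linearizations and the rank conditions of the differentiation index are one and the
same property. In particular, a critical point of a nonlinear DAE is harmless, in
the sense of well-posedness, exactly if the nearby linearizations are solvable.

The characteristic values describe how the derivatives of a perturbation enter the
constraints. They determine the perturbation index up to one unit. The rest is a
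nonlinear effect, decided by $U_{\eta\eta}$ and the brackets $R_{ij}$, and a
properly involved derivative excludes it. We have not treated minimal smoothness of
$f$, the endpoint estimate $(P_{\mu-1/2})$ in case (II), or the exact H\"older index
in cases (I) and (II) for functions $f$ without the line property.

\section{Appendix}

\subsection{Factorization along a curve}

\begin{lemma}\label{l.fac}
Let $\phi(t,z)$ and $g(t,z)$ be defined on a tube around a curve $z_*:\I\to\R^n$.
Let $\phi_z$ be surjective and $\ker\phi_z\subseteq\ker g_z$. Then the image of
every tube under $(t,z)\mapsto(t,\phi)$ contains a tube, and $g=G(t,\phi)$ on some
tube, with a smooth $G$.
\end{lemma}

\begin{proof}
Let $C(t)$ be a smooth basis of $\ker\phi_z(t,z_*(t))$ and
$\vartheta=C(t)^*(z-z_*(t))$. By the inverse function theorem with the compact
parameter $t$, the map $(t,z)\mapsto(t,\phi,\vartheta)$ is a diffeomorphism from a
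neighborhood of the curve onto a tube. In these coordinates $g_\vartheta=0$, and the
fibres of a tube are boxes.
\end{proof}

\subsection{Young differential equations}

We use the following form of the continuity theorem of \cite{Ly}; for the Lipschitz
estimate in H\"older norms see \cite[Chapter 10]{FV}.

\begin{lemma}\label{l.young}
Let $\frac12<\alpha<1$ and $\rho>0$, and let $B:\R^n\to\R^{n\times e}$ be smooth
with compact support. There is a constant $c$ such that, for all
$[a,b']\subseteq\I$ and all smooth $Y_1,Y_2:[a,b']\to\R^e$ with
$[Y_i]_\alpha\le\rho$, the solutions of $z_i'=B(z_i)Y_i'$ satisfy
\[
 \max|z_1-z_2|\le c\,\big(|z_1(a)-z_2(a)|+[Y_1-Y_2]_\alpha\big).
\]
\end{lemma}

\end{document}
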